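\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[left=2.5cm,right=2.5cm,top=2.5cm]{geometry}
\usepackage[colorlinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem*{thmnonumber}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newtheorem{example}[thm]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\f}{\varphi}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\dive}{div}

\title[Sparsity and linear convergence for almost every datum]{Benamou--Brenier regularization with analytic kernels: sparsity and linear convergence for almost every datum}
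\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study dynamic inverse problems with quadratic fidelity and a coercive Benamou--Brenier regularizer. The data may be infinite dimensional and sampled continuously in time. The measurement kernels are assumed to be uniformly analytic in space, and either periodic or vanishing at infinity. We prove that for almost every datum, in the sense of prevalence, some minimizer is carried by finitely many curves and the dual certificate is non-degenerate. No injectivity or source condition is needed. We then show that for these data the fully corrective conditional gradient method with exact steps converges linearly, provided that it keeps all inserted curves or that the minimizer is unique. Finiteness and linear convergence can both fail for exceptional data.
\end{abstract}

\maketitle

\section{Introduction}

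Convex regularizers are often chosen for the shape of the solutions they produce. For finite dimensional data this shape is explained by representer theorems: some minimizer is a combination of finitely many extremal points of the unit ball of the regularizer \cite{boyer,bc}. The same structure underlies conditional gradient methods, which build a solution by adding one extremal point at a time.

For the reconstruction of moving sources, Bredies and Fanzon \cite{bf} proposed regularizers based on dynamic optimal transport. When mass is conserved, their model is
\begin{equation}\label{eq:P}
\min_{(\rho,m)} \ G_y(\rho,m):=J_{\alpha,\beta}(\rho,m)+\frac12\int_{[0,1]}\Big|\int_\Omega\f_t\,d\rho_t-y_t\Big|^2\,d\tau(t)\,,
\end{equation}
where $\rho=dt\otimes\rho_t\geq0$, $m=v\rho$, and
\begin{equation}\label{eq:J}
J_{\alpha,\beta}(\rho,m):=\int_0^1\!\!\int_\Omega\Big(\alpha+\frac\beta2|v|^2\Big)\,d\rho_t\,dt \quad\text{subject to}\quad \partial_t\rho+\dive m=0\,.
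\end{equation}
The kernels $\f_t$ take values in a Hilbert space, and the measure $\tau$ describes the sampling in time. In \cite{bf} it is the Lebesgue measure.

Bredies, Carioni, Fanzon and Romero \cite{bcfr} showed that the non-zero extremal points of the ball of $J_{\alpha,\beta}$ are point masses travelling along $H^1$ curves. For $N$ sampling times with finite dimensional data spaces $H_1,\dots,H_N$, they deduced that some minimizer consists of at most $\sum_i\dim H_i$ curves, and they asked whether this bound can be improved. The bound grows with $N$, as does that of \cite{dt}. It gives no information on the time-continuous model, even with a single measurement at each time.

A second question comes from their conditional gradient method for \eqref{eq:P}. In \cite{dgcg} they proved a sublinear rate, observed a linear rate in all experiments, and suggested that the latter should be the usual behaviour. The known linear rates for such methods \cite{fgw,pw,bcfw} assume that the dual certificate has finitely many maximizers, with linearly independent measurements, positive weights and quadratic growth. These are hypotheses on the unknown solution, and they include its sparsity.

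The aim of this paper is to answer both questions for almost every datum (see Theorems \ref{thm:main} and \ref{thm:linear}). Here ``almost every'' refers to prevalence \cite{hsy}, which extends the notion of full Lebesgue measure to infinite dimensions.

\begin{thmnonumber}
Let $\alpha,\beta>0$, let $\tau$ be a Borel probability measure on $[0,1]$, and let $\Omega=\T^d$ or $\Omega=\R^d$. Assume that the kernels are measurable in time and uniformly analytic in space, and that they vanish uniformly at infinity if $\Omega=\R^d$. Then for almost every square integrable datum $y$:
\begin{enumerate}
\item[i)] Problem \eqref{eq:P} has a minimizer carried by finitely many curves.
\item[ii)] The measurements of all optimal curves span a finite dimensional space, strict complementarity holds, and the action grows quadratically away from that space.
\item[iii)] The fully corrective conditional gradient method with exact steps converges linearly if it keeps all inserted curves. If the minimizer is unique, the same holds when curves of zero weight are discarded, as in \cite{dgcg}.
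\end{enumerate}
\end{thmnonumber}

The measurements may be arbitrarily undersampled, and the datum need not be close to one generated by a sparse source. The number of curves and the rate depend on $y$.

For finite dimensional data, a statement like ii) is known from the work of Bolte, Daniilidis and Lewis \cite{bdl} on tame convex programs. Tame geometry is a finite dimensional theory, and our main task is to carry its conclusion over to a Hilbert space of data. This is done in Section \ref{sec:main}. Optimal curves solve Newton's equation, so they have one more derivative than general extremal points. Together with a maximal inequality, this shows that at almost every datum finitely many coordinates of the solution control all the others. We then freeze the remaining coordinates of the \emph{dual} variable, which leaves a finite dimensional tame problem. Finally we prove that this nonlinear reduction does not send a set of data of positive measure into a null set.

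Two other ingredients have precedents. Bounding the dimension of a face by the divergence of a projection is the principle behind degrees of freedom in statistics \cite{mw,pp}, and our last step follows the pattern of change of variables formulas on Wiener space \cite{uz}. Related bounds on the number of atoms in static Gaussian mixture estimation can be found in \cite{hsw}.

In Section \ref{sec:appl} we derive iii) from ii) by a packing argument, which allows infinitely many optimal curves and linear dependence among their measurements. We also show that i) and iii) fail for some data, and that the bound of \cite{bcfr} is attained for suitable kernels and data.

\section{Mathematical setting and preliminaries}

Throughout, $\alpha,\beta>0$ and $\Omega$ is either $\T^d=\R^d/\Z^d$ or $\R^d$. Functions on $\T^d$ are regarded as periodic, and curves in $\T^d$ are estimated through lifts starting in $[0,1]^d$. The functional $J_{\alpha,\beta}$ is defined on pairs of finite measures on $(0,1)\times\Omega$. It equals \eqref{eq:J} if $\rho\geq0$, $m=v\rho$ and the continuity equation holds in distributions, and $+\infty$ otherwise. When it is finite, $t\mapsto\rho_t$ has a narrowly continuous representative, which we always use.

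Let $\tau$ be a Borel probability measure on $[0,1]$ and $H$ a separable real Hilbert space. The kernels $\f_t\colon\Omega\to H$ are Borel in $t$ and smooth in $x$. We assume that for some $C_0,r_0>0$
\begin{equation}\label{eq:K}
\begin{gathered}
|\partial^\nu\f_t(x)|\leq C_0\,\nu!\,r_0^{-|\nu|}\quad\text{for all $t$, $x$ and all multi-indices $\nu$},\\
\lim_{|x|\to\infty}\sup_t|\f_t(x)|=0\quad\text{if }\Omega=\R^d .
\end{gathered}
\end{equation}
On $\T^d$ this covers time-dependent selections of Fourier coefficients from a bounded band. On $\R^d$ it covers Gaussian blur observed on a bounded field of view, and Fourier samples with a Gaussian window at finitely many bounded, time-dependent frequencies.

Let $\Gamma:=H^1([0,1];\Omega)$, with the topology of uniform convergence. For $\gamma\in\Gamma$ set
\[
c(\gamma):=\alpha+\frac\beta2\int_0^1|\dot\gamma|^2\,dt\,,\qquad \Phi(\gamma):=\big(t\mapsto\f_t(\gamma(t))\big)\in L^2(\tau;H)\,.
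\]
The map $c$ is lower semicontinuous, and $\Phi$ is continuous with $|\Phi|\leq C_0$. The data space $Y$ is any closed subspace of $L^2(\tau;H)$ containing $\Phi(\Gamma)$; this allows for measurement spaces that vary in time. All Hilbert norms are denoted by $|\cdot|$, and $P_U$ is the orthogonal projection onto a closed subspace $U$.

A finite positive measure $\sigma\in\M^+(\Gamma)$ with $\int c\,d\sigma<\infty$ defines the pair
\[
(\rho,m)=\int_\Gamma(1,\dot\gamma(t))\,dt\otimes\delta_{\gamma(t)}\,d\sigma(\gamma)\,,
\]
and $J_{\alpha,\beta}(\rho,m)\leq\int c\,d\sigma$ by Jensen's inequality. Conversely, every pair of finite energy arises in this way from some $\sigma$ for which equality holds. This is the superposition principle \cite[Theorem 8.2.1]{ags}, which applies to $\T^d$ through an isometric embedding in $\R^{2d}$. Hence the minimizers of \eqref{eq:P} are exactly the pairs defined by minimizers of
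\[
\G_y(\sigma):=\int c\,d\sigma+\frac12\Big|\int\Phi\,d\sigma-y\Big|^2\,,\qquad\sigma\in\M^+(\Gamma)\,,
\]
and the minimal values agree. For $w\in Y$ we introduce the action $g_w(\gamma):=c(\gamma)-\ip{w}{\Phi(\gamma)}$. Expanding the square gives, for every $w$ and $\sigma$,
\begin{equation}\label{eq:id}
\G_y(\sigma)=\int g_w\,d\sigma+\frac12\Big|\int\Phi\,d\sigma-(y-w)\Big|^2+\ip wy-\frac12|w|^2\,.
\end{equation}

\begin{lem}[Properties of the action]\label{lem:action}
For every $R>0$ there is $L_R$ such that the following holds for $|w|\leq R$.
\begin{enumerate}
\item[i)] If $g_w(\gamma)\leq0$, then $c(\gamma)\leq L_R$ and $\|\gamma\|_\infty\leq L_R$. In particular $\{g_w\leq0\}$ is compact, and $g_w$ has a minimizer if this set is non-empty.
\item[ii)] Every minimizer $\gamma$ of $g_w$ satisfies
\begin{equation}\label{eq:newton}
\beta\dot\gamma(t)=-\int_{[0,t]}\nabla\ip{w_s}{\f_s}(\gamma(s))\,d\tau(s)\quad\text{for a.e. }t\in(0,1)\,.
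\end{equation}
\item[iii)] Equation \eqref{eq:newton} has exactly one solution $\gamma_{w,x}$ starting at a given $x$, and $(w,x)\mapsto g_w(\gamma_{w,x})$ is real analytic on $Y\times\R^d$.
\end{enumerate}
\end{lem}

\begin{proof}
If $g_w(\gamma)\leq0$, then $\alpha\leq c(\gamma)\leq R|\Phi(\gamma)|\leq RC_0$. This bounds the diameter of the curve. If $\Omega=\R^d$, the inequality $|\Phi(\gamma)|\geq\alpha/R$ and \eqref{eq:K} also bound its distance from the origin. Thus i) follows from the Arzel\`a--Ascoli theorem. Equation \eqref{eq:newton} is the Euler--Lagrange equation for variations vanishing at $t=1$. Together with $\gamma(0)=x$ it is equivalent to
\[
\gamma(t)=x-\frac1\beta\int_{[0,t]}(t-s)\,\nabla\ip{w_s}{\f_s}(\gamma(s))\,d\tau(s)\,.
\]
Since $(t-s)e^{-\lambda(t-s)}\leq1/\lambda$, the right-hand side is a contraction of $C([0,1];\R^d)$ in the norm $\sup_te^{-\lambda t}|\gamma(t)|$, for $\lambda$ large in terms of $R$. By \eqref{eq:K} it is analytic in $(w,x,\gamma)$. The analytic implicit function theorem shows that $\gamma_{w,x}$ is analytic in $(w,x)$. By \eqref{eq:newton} so is $\dot\gamma_{w,x}\in L^2$, and iii) follows.
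\end{proof}

The measurements of the extremal points found in \cite{bcfr} are $0$ and the vectors $\Phi(\gamma)/c(\gamma)$. Let $K\subset Y$ be their closed convex hull. We write $h_S(w):=\sup_{a\in S}\ip wa$ for the support function of a set $S$, and define the dual feasible set
\[
D:=\{w\in Y: h_K(w)\leq1\}=\{w\in Y: g_w\geq0\}\,.
\]
For $w\in D$ we call $\Gamma_w:=\{g_w=0\}$ the set of optimal curves. We denote by $w(y)$ the projection of $y$ onto $D$, which is the dual certificate, and set $z(y):=y-w(y)$. Both maps are firmly non-expansive and vanish at $0$. Moreover $z$ is the gradient of the convex function
\begin{equation}\label{eq:Psi}
\Psi(y):=\frac12\dist(y,D)^2=\max_{b\in Y}\Big(\ip yb-\frac12|b|^2-h_D(b)\Big)\,.
\end{equation}

\begin{lem}[Properties of the dual set]\label{lem:dual}
The set $K$ is compact. For $w\in D$, the normal cone of $D$ at $w$ is generated by $F:=\{a\in K:\ip wa=1\}$, and equals $\{\int\Phi\,d\sigma:\sigma\in\M^+(\Gamma_w)\}$. The functional $\G_y$ has minimizers, and
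\begin{equation}\label{eq:excess}
\G_y(\sigma)-\min\G_y=\int g_{w(y)}\,d\sigma+\frac12\Big|\int\Phi\,d\sigma-z(y)\Big|^2\,.
\end{equation}
\end{lem}

\begin{proof}
The set $K_0:=\{\lambda\Phi(\gamma)/c(\gamma):\lambda\in[0,1],\ \gamma\in\Gamma\}$ is compact. Indeed, along a subsequence of any sequence of curves, either $c\to\infty$, or the curves escape to infinity with $c$ bounded, or they converge uniformly with $c$ bounded. In the first two cases $\Phi/c\to0$. In the third, the cluster points lie in $K_0$ because $c$ is lower semicontinuous. Hence $K$ is compact, and by Milman's theorem its extremal points lie in $K_0$.

If $h_K(w)<1$, then $F$ and $\Gamma_w$ are empty and the normal cone is $\{0\}$. If $h_K(w)=1$, the normal cone is generated by $\partial h_K(w)=F$, since $h_K$ is continuous and $h_K(0)<1$. The extremal points of the face $F$ have the form $\Phi(\gamma)/c(\gamma)$ with $\gamma\in\Gamma_w$. The set $\Gamma_w$ is compact and $c=\ip w\Phi$ is continuous on it, so the Krein--Milman theorem gives the integral representation.

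Finally, $z(y)$ is normal to $D$ at $w(y)$. For $w=w(y)$, the first two terms on the right of \eqref{eq:id} are therefore non-negative and vanish for some $\sigma$.
\end{proof}

\section{Non-degeneracy for almost every datum}\label{sec:main}

Given $y\in Y$, let $\Nc(y)$ be the normal cone of $D$ at $w(y)$ and let $V(y)$ be its closed linear span. By Lemma \ref{lem:dual}, $V(y)$ is also the closed span of the measurements of the optimal curves. We omit the argument $y$ when it is fixed.

\begin{definition}[Non-degenerate data]\label{def:nd}
A datum $y\in Y$ is \emph{non-degenerate} if
\begin{enumerate}
\item[(N1)] $V$ is finite dimensional;
\item[(N2)] $z$ belongs to the relative interior $\ri\Nc$ of $\Nc$;
\item[(N3)] there is $C$ such that $\dist(a,V)^2\leq C\,(1-\ip wa)$ for all $a\in K$.
\end{enumerate}
\end{definition}

Condition (N2) is strict complementarity. Since $\Phi$ is bounded, (N3) implies the quadratic growth $\dist(\Phi(\gamma),V)^2\leq C g_w(\gamma)$ for all curves $\gamma$.

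A Borel set $S\subset Y$ is \emph{prevalent} if there is a $Y$-valued random variable $\xi$ such that, for every $y_0\in Y$, we have $y_0+\xi\in S$ almost surely. Prevalent sets are dense and stable under countable intersections. In finite dimensions they are the Borel sets of full Lebesgue measure \cite{hsy}.

\begin{thm}\label{thm:main}
Assume \eqref{eq:K}. The non-degenerate data form a prevalent Borel subset of $Y$. For each of them, \eqref{eq:P} has a minimizer
\[
(\rho,m)=\sum_{j=1}^p\lambda_j\,(1,\dot\gamma_j(t))\,dt\otimes\delta_{\gamma_j(t)}\,,\qquad \lambda_j>0,\quad\gamma_j\in\Gamma,\quad p\leq\dim V\,.
\]
\end{thm}

The proof is given in Section \ref{sec:proof}. It rests on two properties of $D$, which we establish first.

\subsection{Decay of the optimal measurements}

\begin{lem}\label{lem:decay}
There is an orthonormal basis $(e_i)$ of $Y$ such that for every $R>0$
\begin{equation}\label{eq:dec}
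|\ip{z(y)}{e_i}|\leq C_R\,i^{-7/4}\quad\text{for all $i$ and all }|y|\leq R\,.
\end{equation}
The constant $C_R>0$ depends only on $R,\alpha,\beta,d$ and on the bounds and decay in \eqref{eq:K}.
\end{lem}

\begin{proof}
Let $|y|\leq R$. We have $z=\int\Phi\,d\sigma$ with $\sigma\in\M^+(\Gamma_w)$ and $\alpha\,\sigma(\Gamma)\leq\int c\,d\sigma=\ip wz\leq R^2$. It is therefore enough to bound the coefficients of $\Phi(\gamma)$ for $\gamma\in\Gamma_w$, where $w\in D$ and $|w|\leq R$.

Given $k\geq1$, choose at most $2k+2$ nodes in $[0,1]$, including the endpoints, so that each open interval $I$ between consecutive nodes has $|I|+\tau(I)\leq1/k$. Let $S_k$ be the space of continuous functions that are affine on these intervals. For $\psi\in C^2_c(\R^d)$, equation \eqref{eq:newton} shows that the essential oscillation of $(\psi\circ\gamma)'$ on $I$ is at most
\[
C_R\|\psi\|_{C^2}\Big(|I|+\int_I|w_s|\,d\tau\Big)\leq C_R\|\psi\|_{C^2}\big(k^{-1}+k^{-1/2}\|w\|_{L^2(I,\tau)}\big)\,.
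\]
The error of affine interpolation on $I$ is at most $|I|$ times this quantity, and it vanishes at the nodes. Squaring, multiplying by $\tau(I)$ and summing, we obtain
\begin{equation}\label{eq:time}
\dist_{L^2(\tau)}(\psi\circ\gamma,S_k)\leq C_R\|\psi\|_{C^2}\,k^{-2}\,.
\end{equation}

Next take a lattice $(x_j)$ in $\R^d$ and a smooth partition of unity $\chi(\cdot-x_j)$, with $\chi$ supported in the ball of radius $r_0/(2d)$. Taylor expansion gives
\[
\f_t(x)=\sum_{j,\nu}\f^{j\nu}_t\,\psi_{j\nu}(x)\,,\qquad \f_t^{j\nu}:=\frac{r_0^{|\nu|}}{\nu!}\,\partial^\nu\f_t(x_j)\,,\quad \psi_{j\nu}(x):=\chi(x-x_j)\Big(\frac{x-x_j}{r_0}\Big)^\nu,
\]
with $|\f^{j\nu}_t|\leq C_0$ and $\|\psi_{j\nu}\|_{C^2}\leq C(1+|\nu|)^22^{-|\nu|}$. Let $W_k$ be the projection onto $Y$ of the span of the functions $t\mapsto f(t)\f_t^{j\nu}$, where $f\in S_k$ and $|x_j|,|\nu|\leq k^{1/(14d)}$. Then $\dim W_k\leq Ck^{8/7}$. Only indices with $|x_j|\leq L_R+r_0$ contribute along $\gamma$, so \eqref{eq:time} yields
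\[
\dist(\Phi(\gamma),W_k)\leq C_R\,k^{-2}\,.
\]
Apply the Gram--Schmidt process to $W_2,W_4,W_8,\dots$, adding at each stage one vector of a dense sequence in $Y$. The resulting basis does not depend on $R$, and $e_i\perp W_{2^l}$ whenever $i>C2^{8l/7}$. This gives \eqref{eq:dec}.
\end{proof}

From now on $b_i:=\ip b{e_i}$ for $b\in Y$. Every vector $b$ normal to $D$ at a point $w$ satisfies $b=z(w+b)$, so \eqref{eq:dec} applies to it.

\subsection{Finite dimensional sections}

We will twice use the following observation. If $U\subset Y$ is a closed subspace and $w\in D$, then
\begin{equation}\label{eq:polar}
h_K(w+u)\leq1+C|u|^2\ \text{ for all }u\in U\quad\Longrightarrow\quad|P_Ua|^2\leq4C(1-\ip wa)\ \text{ for all }a\in K\,.
\end{equation}
To see this, take $u=P_Ua/(2C)$. Since $h_K$ is Lipschitz, it suffices to verify the hypothesis for small $u$, at the price of a larger $C$.

The next lemma is a form of the result of \cite{bdl}. From \cite{vddm} we use that the sets defined by first order formulas from polynomials and analytic functions restricted to compact boxes form an o-minimal structure $\R_{\rm an}$. By cell decomposition, a definable map on an open subset of $\R^n$ is $C^2$, with derivative of locally constant rank, outside a relatively closed null set.

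\begin{lem}\label{lem:section}
Let $L$ be a translate of a finite dimensional subspace $E\subset Y$, with $D\cap L\neq\emptyset$. Lebesgue almost every $\zeta\in L$ has the following property. If $w$ is the projection of $\zeta$ onto $D\cap L$, and $\Nc_L\subset E$ is the normal cone of $D\cap L$ at $w$, then $\zeta-w\in\ri\Nc_L$ and, for some $C$,
\[
\dist(P_Ea,\operatorname{span}\Nc_L)^2\leq C\,(1-\ip wa)\quad\text{for all }a\in K\,.
\]
\end{lem}

\begin{proof}
By Lemma \ref{lem:action}, a point $w$ with $|w|\leq R$ belongs to $D$ if and only if $g_w(\gamma_{w,x})\geq0$ for all $|x|\leq L_R$. Hence the intersections of $D\cap L$ with balls are definable in $\R_{\rm an}$. So is the projection $\pi\colon L\to D\cap L$ on each ball. Near almost every $\zeta$, the map $\pi$ is therefore $C^2$ and of constant rank.

Near such a point, the convex set $\pi^{-1}(w)=w+\Nc_L$ is a manifold without boundary, with tangent space $\ker\pi'(\zeta)$. Thus $\zeta-w\in\ri\Nc_L$ and $\ker\pi'(\zeta)=\operatorname{span}\Nc_L$. As $\pi$ is a gradient, $\pi'(\zeta)$ is symmetric, and its range is $U:=E\cap\Nc_L^\perp$. Write a small $u\in U$ as $\pi'(\zeta)u'$ with $|u'|\leq C|u|$. Then $\pi(\zeta+u')=w+u+O(|u|^2)$ lies in $D$, so $h_K(w+u)\leq1+C|u|^2$. We conclude by \eqref{eq:polar}.
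\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:proof}

The argument has five parts.

\smallskip
\noindent\textit{Part 1: sparsity and measurability.}
If (N1) holds, Lemma \ref{lem:dual} and Carath\'eodory's theorem give $z=\sum_{j=1}^p\lambda_j\Phi(\gamma_j)$ with $\gamma_j\in\Gamma_w$, $\lambda_j>0$ and $p\leq\dim V$. By \eqref{eq:excess}, the measure $\sum_j\lambda_j\delta_{\gamma_j}$ is a minimizer.

For integers $k\geq1$ and $p\geq0$, consider the set of data $y$ for which some $p$-dimensional subspace $V'$ satisfies
\[
w(y+v)=w(y)\ \text{ for }v\in V',\ |v|\leq1/k\,,\qquad\dist(a,V')^2\leq k\,(1-\ip{w(y)}a)\ \text{ for }a\in K\,.
\]
The second condition gives $\Nc\subset V'$, and the first says that $z+v\in\Nc$. So the union of these sets is the set of non-degenerate data. Each of them is closed. Indeed, for bounded $y$ the vectors $v=z(y+v)-z(y)$ lie in a compact set by \eqref{eq:dec}. Along a convergent sequence of data, orthonormal bases of the spaces $V'$ thus have a convergent subsequence, and both conditions pass to the limit.

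\smallskip
\noindent\textit{Part 2: the random perturbation.}
Let $s_i:=i^{-5/8}$ and $\xi:=\sum_is_i\xi^ie_i$, where the $\xi^i$ are independent with density $\frac12e^{-|r|}$. The series converges almost surely because $\sum s_i^2<\infty$. Fix $y_0\in Y$ and $R>0$, and let $\mu$ be the law of $y_0+\xi$. We must show that $\mu$-almost every $y$ in $B_R:=\{|y|\leq R\}$ is non-degenerate. Put
\[
\varepsilon_i:=C_{R+1}\,i^{-7/4}\,,\qquad\kappa_i(y):=\sup_{0<|r|\leq1}\frac{z_i(y+re_i)-z_i(y)}r\in[0,1]\,.
\]
On any line parallel to $e_i$, the function $z_i$ is Lipschitz and non-decreasing, and it increases by at most $2\varepsilon_i$ within $B_{R+1}$. By the one dimensional maximal inequality, $B_R\cap\{\kappa_i>\lambda\}$ meets the line in a set of length at most $4\varepsilon_i/\lambda$. The conditional density of $\mu$ on the line is at most $1/(2s_i)$. Hence
\[
\int_{B_R}\kappa_i\,d\mu\leq\int_0^1\min\Big(1,\frac{2\varepsilon_i}{s_i\lambda}\Big)\,d\lambda\leq C\,i^{-9/8}\log(1+i)\,,
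\]
and $\sum_i\kappa_i<\infty$ almost everywhere in $B_R$.

Lipschitz curves in $Y$ are differentiable almost everywhere, so all partial derivatives $\partial_iw(y)$ exist for $\mu$-almost every $y$. Fix such a $y$ and put $w':=\partial_iw(y)$. For $b\in\Nc$ we have $\ip{w(y+re_i)-w(y)}b\leq0$ for both signs of $r$, so $w'\perp V$. Firm non-expansiveness gives
\[
|w'|^2\leq\ip{w'}{e_i}\leq|w'|\,|P_{V^\perp}e_i|\,,
\]
and therefore $\ip{w'}{e_i}\leq|P_{V^\perp}e_i|^2$. Equivalently,
\begin{equation}\label{eq:dof}
|P_Ve_i|^2\leq\partial_iz_i(y)\leq\kappa_i(y)\,.
\end{equation}

For $n\geq1$, let $Y_n$ be the Borel set of $y\in B_R$ at which all partial derivatives exist and
\begin{equation}\label{eq:good}
\sum_{i>n}\big(\kappa_i(y)+2\varepsilon_i\big)\leq\frac14\,.
\end{equation}
These sets cover $B_R$ up to a null set, so we may fix $n$ and work in $Y_n$. Let $E_l$ be the span of the $e_i$ with $i\leq l$, and put $P:=P_{E_n}$, $Q:=I-P$. By \eqref{eq:dof} and \eqref{eq:good},
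\begin{equation}\label{eq:graph}
|Qv|\leq\tfrac12|v|\quad\text{for all }y\in Y_n,\ v\in V(y)\,.
\end{equation}
In particular $P$ is injective on $V$, and (N1) holds on $Y_n$.

\smallskip
\noindent\textit{Part 3: control of the high coordinates.}
Let $y\in Y_n$, and for $b\in Y$ set
\[
\mathcal E(b):=\frac12|b-z|^2+h_D(b)-\ip wb=\Psi(y)-\Big(\ip yb-\frac12|b|^2-h_D(b)\Big)\,.
\]
By \eqref{eq:Psi} and the definition of $\kappa_i$, for $|r|\leq1$ we have
\[
\Psi(y)-\mathcal E(b)+rb_i\leq\Psi(y+re_i)\leq\Psi(y)+rz_i+\tfrac12\kappa_ir^2\,.
\]
If $|b_i-z_i|\leq2\varepsilon_i$, we may take $r=(b_i-z_i)/(\kappa_i+2\varepsilon_i)$, and we find $(b_i-z_i)^2\leq2(\kappa_i+2\varepsilon_i)\,\mathcal E(b)$. Summing over $i>n$ gives
\begin{equation}\label{eq:cone}
|Q(b-z)|^2\leq\tfrac12\mathcal E(b)\quad\text{whenever }|b_i-z_i|\leq2\varepsilon_i\text{ for all }i\,.
\end{equation}

We first apply this to $b=\tilde z:=z(\tilde y)$ with $\tilde y\in B_R$. Writing $\tilde w:=w(\tilde y)$, we have $h_D(\tilde z)=\ip{\tilde w}{\tilde z}$ and $\ip{\tilde w-w}z\leq0$. Thus
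\[
\mathcal E(\tilde z)\leq\tfrac12|\tilde z-z|^2+\ip{\tilde w-w}{\tilde z-z}\leq\tfrac12|\tilde y-y|^2\,,
\]
and consequently
\begin{equation}\label{eq:lip}
|Qz(\tilde y)-Qz(y)|\leq\tfrac12|\tilde y-y|\quad\text{for all }y,\tilde y\in Y_n\,.
\end{equation}

\smallskip
\noindent\textit{Part 4: reduction to a section.}
Define the continuous map
\[
T(y):=y-Qz(y)=w(y)+Pz(y)\,.
\]

\noindent\textit{Claim:} Let $y\in Y_n$ and $L:=w(y)+E_n$. If $\zeta=T(y)$ has the property of Lemma \ref{lem:section} in $L$, then $y$ is non-degenerate.

\smallskip
\noindent\textit{Proof of Claim:}
If $h_K(w)<1$, then $\Nc=\{0\}$ and (N1)--(N3) are immediate. Let $h_K(w)=1$. The subdifferential of $h_K|_L$ at $w$ is $PF$, with $F$ as in Lemma \ref{lem:dual}. It does not contain $0$, because $F\subset V\smallsetminus\{0\}$ and $P$ is injective on $V$. Hence it generates the normal cone of $D\cap L$ at $w$, that is, $\Nc_L=P\Nc$. As $\zeta-w=Pz\in\Nc_L$, the projection of $\zeta$ onto $D\cap L$ is $w$. The hypothesis now reads
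\begin{equation}\label{eq:slice}
Pz\in\ri(P\Nc)\,,\qquad\dist(Pa,PV)^2\leq C\Delta(a)\ \text{ for }a\in K\,,
\end{equation}
where $\Delta(a):=1-\ip wa$. Injectivity of $P$ on $V$ gives (N2).

To prove (N3), let $u\in V^\perp$ satisfy $|u|\leq1$ and $h_K(w+u)>1$. Choose $a\in K$ with $\ip{w+u}a=h_K(w+u)$. The constants below may depend on $y$, but not on $u$ or $a$. The vector $a$ is normal to $D$ at $(w+u)/h_K(w+u)$, so $|a_i|\leq C\varepsilon_i$ by Lemma \ref{lem:decay}. By \eqref{eq:slice} and \eqref{eq:graph} there is $v\in V$ with
\[
|v|\leq C\,,\qquad|P(a-v)|^2\leq C\Delta(a)\,.
\]
Since $V$ is spanned by finitely many normal vectors, also $|v_i|\leq C\varepsilon_i$. Using (N2), we can therefore fix $s>0$, independent of $u$ and $a$, such that $z-sv\in\Nc$ and $b:=z+s(a-v)$ is admissible in \eqref{eq:cone}. By sublinearity,
\[
h_D(b)\leq h_D(z-sv)+s\,h_D(a)\leq\ip w{z-sv}+s=\ip wb+s\Delta(a)\,.
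\]
Thus \eqref{eq:cone} gives $s^2|Q(a-v)|^2\leq\frac14s^2|a-v|^2+\frac12s\Delta(a)$, and so
\[
\frac34|a-v|^2\leq|P(a-v)|^2+\frac{\Delta(a)}{2s}\leq C\Delta(a)\,.
\]
It follows that
\[
h_K(w+u)-1=\ip u{a-v}-\Delta(a)\leq C|u|\sqrt{\Delta(a)}-\Delta(a)\leq C|u|^2\,.
\]
Now \eqref{eq:polar} with $U=V^\perp$ yields (N3), and the claim is proved.

\smallskip
\noindent\textit{Part 5: the degenerate data are negligible.}
Let $B\subset Y_n$ be a compact set of degenerate data. By inner regularity it suffices to show that $\mu(B)=0$. By the claim and Lemma \ref{lem:section}, the compact set $T(B)$ meets every translate of $E_n$ in a Lebesgue null set. Fubini's theorem gives $\mu(T(B))=0$.

For $l>n$ let $T_l(y):=y-(P_{E_l}-P)z(y)$. This Lipschitz map sends each translate of $E_l$ into itself, and it is injective on $B$ by \eqref{eq:lip}. On such a translate its Jacobian is $\det(I-M)$, where $M=(\partial_jz_i)_{n<i,j\leq l}$ is a diagonal block of the Hessian of $\Psi$. At almost every point of $B$ in the translate, $M$ is symmetric and positive semidefinite, with trace at most $1/4$ by \eqref{eq:good}. Hence $\det(I-M)\geq3/4$.

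The conditional density of $\mu$ on the translate is proportional to $\prod_{i\leq l}e^{-|y_i-y_{0,i}|/s_i}$. For $y\in B$, its value at $T_l(y)$ is at least $\vartheta:=\exp(-\sum_i\varepsilon_i/s_i)>0$ times its value at $y$. The area formula and Fubini's theorem give
\[
\mu(T_l(B))\geq\tfrac34\,\vartheta\,\mu(B)\quad\text{for every }l>n\,.
\]
By \eqref{eq:dec}, $T_l\to T$ uniformly on $B$. Every neighbourhood of $T(B)$ thus contains $T_l(B)$ for large $l$, and therefore
\[
\tfrac34\,\vartheta\,\mu(B)\leq\mu(T(B))=0\,.
\]
This completes the proof of Theorem \ref{thm:main}.\qed

\section{Application to the conditional gradient method}\label{sec:appl}

The fully corrective conditional gradient method maintains a finite list of curves $\gamma_j$, which is initially empty. Put $a^j:=\Phi(\gamma_j)/c(\gamma_j)$. Step $k=0,1,\dots$ consists of two operations.
\begin{enumerate}
\item[i)] Choose $\lambda_j\geq0$ minimizing $\sum_j\lambda_j+\frac12|\sum_j\lambda_ja^j-y|^2$, and set
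\[
\sigma^k:=\sum_j\frac{\lambda_j}{c(\gamma_j)}\,\delta_{\gamma_j}\,,\qquad w^k:=y-\sum_j\lambda_ja^j\,,\qquad\delta_k:=h_K(w^k)-1\,.
\]
\item[ii)] If $\delta_k\leq0$, stop. Otherwise append a curve maximizing $\ip{w^k}{\Phi(\gamma)}/c(\gamma)$.
\end{enumerate}
In the \emph{pruned} version, which is the core algorithm of \cite{dgcg}, curves with $\lambda_j=0$ are removed after i).

The optimality conditions in i) are
\begin{equation}\label{eq:kkt}
\ip{w^k}{a^j}\leq1\ \text{ for all curves in the list, with equality if }\lambda_j>0\,.
\end{equation}
Hence $\sigma^k$ is optimal when the method stops, by \eqref{eq:id}. Comparison with zero weights gives $|w^k|\leq|y|$ and $\sum_j\lambda_j\leq|y|^2/2$. The maximizers in ii) exist: they are the optimal curves of $w^k/h_K(w^k)\in D$. We put $r_k:=\G_y(\sigma^k)-\min\G_y$. This sequence is non-increasing, and it bounds the error in $G_y$ of the pair defined by $\sigma^k$.

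\begin{thm}\label{thm:linear}
Assume \eqref{eq:K} and let $y$ be non-degenerate, as is the case for almost every $y\in Y$. Suppose either that no curve is removed, or that the pruned version is used and \eqref{eq:P} has a unique minimizer. Then the method stops at a minimizer, or there are $C>0$ and $q\in(0,1)$ such that
\[
r_k\leq Cq^k\quad\text{for all }k\,.
\]
\end{thm}

\subsection{Proof of Theorem \ref{thm:linear}}

Assume that the method does not stop. Constants may depend on $y$ but not on $k$. As before, $\Delta(a)=1-\ip wa$.

\smallskip
\noindent\textit{Part 1: estimates for a single step.}
Put $u^k:=w^k-w=z-\sum_j\lambda_ja^j$ and $v^k:=P_Vu^k$. By \eqref{eq:excess} and \eqref{eq:kkt},
\begin{equation}\label{eq:rk}
r_k=\frac12|u^k|^2+\sum_j\lambda_j\Delta(a^j)\,,\qquad\ip{u^k}z=|u^k|^2+\sum_j\lambda_j\Delta(a^j)\geq r_k\,.
\end{equation}
For $f\in F$ we have $\ip{u^k}f=\ip{w^k}f-1\leq\delta_k$. Hence $\ip{u^k}b\leq\delta_k\ip wb$ for all $b\in\Nc$. By (N2) we may take $b=z+sv^k/|v^k|$ with a fixed $s>0$, or $b=z$ if $v^k=0$. This gives
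\begin{equation}\label{eq:ball}
r_k+|v^k|\leq C\delta_k\,.
\end{equation}
Let $\hat a^k\in K$ be the vector inserted at step $k$. By (N3), \eqref{eq:rk} and \eqref{eq:ball},
\[
\Delta(\hat a^k)\leq\ip{u^k}{\hat a^k}\leq C|v^k|+|u^k|\dist(\hat a^k,V)\leq C\delta_k+C\sqrt{\delta_k\,\Delta(\hat a^k)}\,.
\]
Therefore $\Delta(\hat a^k)\leq C\delta_k$, and
\begin{equation}\label{eq:near}
\dist(\hat a^k,V)\leq C\sqrt{\delta_k}\,.
\end{equation}

\smallskip
\noindent\textit{Part 2: the method without pruning.}
Let $l>k$. All curves of $\sigma^k$ are in the list at step $l$, so \eqref{eq:id} with $w^l$ in place of $w$, together with \eqref{eq:kkt}, gives $|w^k-w^l|^2\leq2(r_k-r_l)$. Moreover $\ip{w^l}{\hat a^k}\leq1$. By \eqref{eq:near},
\[
\delta_k\leq\ip{w^k-w^l}{\hat a^k}\leq C|v^k-v^l|+C\sqrt{\delta_k\,(r_k-r_l)}\,,
\]
and hence
\begin{equation}\label{eq:sep}
\delta_k\leq C\big(|v^k-v^l|+|r_k-r_l|\big)\,.
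\end{equation}
Fix $t>0$ and consider the steps with $t<\delta_k\leq2t$. By \eqref{eq:ball} and \eqref{eq:sep}, the corresponding points $(v^k,r_k)\in V\times\R$ lie in a ball of radius $Ct$ and have mutual distance at least $t/C$. Since $V$ is finite dimensional, there are at most $k_0$ such steps, with $k_0$ independent of $t$.

The sequence $(\delta_k)$ is bounded. Applying the last statement to dyadic values of $t$, we find that some $j\leq k$ has $\delta_j\leq C2^{-k/k_0}$. Then $r_k\leq r_j\leq C2^{-k/k_0}$ by \eqref{eq:ball}.

\smallskip
\noindent\textit{Part 3: the pruned method.}
Here we move mass from the current curves to the new one, in the spirit of \cite{pw,bcfw}. By Lemma \ref{lem:action}, an optimal curve is determined by its starting point. So a minimizer of $\G_y$ is determined by the initial measure $\rho_0$ of its pair, and $\G_y$ has a unique minimizer $\sigma$. For $\gamma\in\Gamma_w$, condition (N2) gives $z-s\Phi(\gamma)\in\Nc$ for small $s>0$. By Lemma \ref{lem:dual} and uniqueness, $\sigma(\{\gamma\})>0$. Hence $\int|\ip v\Phi|\,d\sigma>0$ for all $v\in V\smallsetminus\{0\}$.

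Giving weight $\delta_k/|\hat a^k|^2$ to the new vector and keeping the other weights shows that $r_{k+1}\leq r_k-\delta_k^2/C$. Thus $r_k\to0$ by \eqref{eq:ball}. The measures $\sigma^k$ have bounded mass and, by Lemma \ref{lem:action}, are supported in a fixed compact set. By lower semicontinuity and uniqueness they converge narrowly to $\sigma$. For large $k$ we therefore have
\[
\sum_j\lambda_j|\ip v{a^j}|=\int|\ip v\Phi|\,d\sigma^k\geq|v|/C\quad\text{for all }v\in V\,.
\]
The left-hand side is the support function of $\{\sum_jf_j\lambda_jP_Va^j:|f_j|\leq1\}$, so this set contains a fixed ball of $V$ centred at $0$. Hence there are $f_j$ with $|f_j|\leq C$ such that
\[
b:=\hat a^k-\sum_jf_j\lambda_ja^j\in V^\perp\,.
\]
By \eqref{eq:near}, (N3), the Cauchy--Schwarz inequality and \eqref{eq:rk}--\eqref{eq:ball},
\[
|b|\leq\dist(\hat a^k,V)+C\sum_j\lambda_j\sqrt{\Delta(a^j)}\leq C\sqrt{\delta_k}\,.
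\]
For a small fixed $s>0$, the weights $\lambda_j(1-sf_j)$ on $a^j$ and $s$ on $\hat a^k$ are admissible at step $k+1$. Using \eqref{eq:kkt} and \eqref{eq:ball}, we obtain for all large $k$
\[
r_{k+1}\leq r_k-s\delta_k+\tfrac12s^2|b|^2\leq r_k-\tfrac12s\delta_k\leq(1-1/C)\,r_k\,.
\]
This completes the proof.\qed

\subsection{Exceptional data and the number of curves}

We first show that the words ``almost every'' cannot be removed.

\begin{example}
Let $\Omega=\T^d$, let $H=\ell^2(\Z^d;\mathbb C)$ be regarded as a real Hilbert space, and set $\f_t(x):=(e^{-|j|}e^{2\pi\mathrm ij\cdot x})_j$. Let $e$ be the unit vector at $j=0$ and $y\equiv(1+\alpha)e$. Then $g_{\alpha e}=\frac\beta2\int|\dot\gamma|^2$, and $e$ is the average of $\Phi$ over the constant curves. So $w=\alpha e$ and $z=e$.

Suppose that $\rho$ is carried by $k\geq1$ curves. For each $t$ there is a trigonometric polynomial $f$ of unit $L^2$ norm, with frequencies in $\{0,\dots,\lfloor k^{1/d}\rfloor\}^d$, which vanishes on the support of $\rho_t$. The Fourier coefficients of $|f|^2$ are bounded by $1$, so
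\[
1=\int|f|^2\,dx-\int|f|^2\,d\rho_t\leq e^{Ck^{1/d}}\Big|e-\int\f_t\,d\rho_t\Big|\,.
\]
By \eqref{eq:excess}, $G_y(\rho,m)-\min G_y\geq\frac12e^{-2Ck^{1/d}}$. Hence no minimizer is carried by finitely many curves. For $d\geq2$, no method that adds one curve per step converges linearly.
\end{example}

\begin{example}
Continuous sampling alone can destroy sparsity. Let $\Omega=\T$, let $\tau$ be the Lebesgue measure, and let $\f_t(x):=(1,\theta(t-x))\in\R^2$, where $\theta$ is a periodic heat kernel. For any $\rho_0\in\M^+(\T)$, the datum $y_t=(\alpha+\rho_0(\T),\theta*\rho_0(t))$ has $w=(\alpha,0)$, whose optimal curves are the constant ones. Since convolution with $\theta$ is injective, the only minimizer is $\rho_t\equiv\rho_0$.
\end{example}

\begin{rem}[The bound of \cite{bcfr}]
Let $\Omega=\T$, $\tau=\frac1N\sum_i\delta_{t_i}$, $Y=H_1\times\dots\times H_N$ and $M:=\sum_i\dim H_i$. Take one scalar kernel at time $t_1$ equal to $\cos(2\pi Mx)$. Choose the other $M-1$ as trigonometric polynomials such that the measurements of the constant curves $\gamma_j\equiv j/M$, $j=1,\dots,M$, are linearly independent. For a suitable $w$,
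\[
g_w(\gamma)=\alpha\big(1-\cos(2\pi M\gamma(t_1))\big)+\frac\beta2\int_0^1|\dot\gamma|^2\,dt\,,
\]
so $\Gamma_w=\{\gamma_1,\dots,\gamma_M\}$. The datum $w+\sum_j\Phi(\gamma_j)$ then has a unique minimizer, with exactly $M$ curves. The bound $\sum_i\dim H_i$ therefore cannot be lowered for all kernels and data.

For noisy data it can be. Assume \eqref{eq:K} and $\dim Y<\infty$, and let $y$ be Gaussian with any mean and covariance $\varsigma^2I$. Integrating \eqref{eq:dof} along lines and using \eqref{eq:dec} gives
\[
\mathbb E\big[\dim V(y)\,\mathbf 1_{\{|y|\leq R\}}\big]\leq\sum_i\min\big(1,C_R\,i^{-7/4}/\varsigma\big)\leq C\varsigma^{-4/7}\,,
\]
with $C$ independent of the number and position of the sampling times.
\end{rem}

\begin{rem}[Bounded domains]
Let $\Omega=\R^d$ and $|y|\leq R$. All optimal curves and all inserted curves stay in the ball of radius $L_R$. For these data, the minimizers and the iterates are thus the same as for the problem of \cite{bcfr,dgcg} on any bounded domain containing that ball. Our proof does not cover optimal curves that touch a boundary, since their dependence on $w$ need not be analytic. We also do not know whether (N3) holds almost everywhere for natural classes of smooth, non-analytic kernels, or whether the pruned method converges linearly without uniqueness.
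\end{rem}

\begin{thebibliography}{99}

\bibitem{ags} L.~Ambrosio, N.~Gigli and G.~Savar\'e, \emph{Gradient Flows in Metric Spaces and in the Space of Probability Measures}, 2nd ed., Birkh\"auser, 2008.

\bibitem{bdl} J.~Bolte, A.~Daniilidis and A.~S.~Lewis, Generic optimality conditions for semialgebraic convex programs, \emph{Math. Oper. Res.} 36 (2011).

\bibitem{boyer} C.~Boyer, A.~Chambolle, Y.~De~Castro, V.~Duval, F.~de~Gournay and P.~Weiss, On representer theorems and convex regularization, \emph{SIAM J. Optim.} 29 (2019).

\bibitem{bc} K.~Bredies and M.~Carioni, Sparsity of solutions for variational inverse problems with finite-dimensional data, \emph{Calc. Var. Partial Differential Equations} 59 (2020).

\bibitem{bcfr} K.~Bredies, M.~Carioni, S.~Fanzon and F.~Romero, On the extremal points of the ball of the Benamou--Brenier energy, \emph{Bull. Lond. Math. Soc.} 53 (2021); arXiv:1907.11589.

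\bibitem{dgcg} K.~Bredies, M.~Carioni, S.~Fanzon and F.~Romero, A generalized conditional gradient method for dynamic inverse problems with optimal transport regularization, \emph{Found. Comput. Math.} 23 (2023); arXiv:2012.11706.

\bibitem{bcfw} K.~Bredies, M.~Carioni, S.~Fanzon and D.~Walter, Asymptotic linear convergence of fully-corrective generalized conditional gradient methods, \emph{Math. Program.} 205 (2024).

\bibitem{bf} K.~Bredies and S.~Fanzon, An optimal transport approach for solving dynamic inverse problems in spaces of measures, \emph{ESAIM Math. Model. Numer. Anal.} 54 (2020).

\bibitem{vddm} L.~van den Dries and C.~Miller, Geometric categories and o-minimal structures, \emph{Duke Math. J.} 84 (1996).

\bibitem{dt} V.~Duval and R.~Tovey, Dynamical programming for off-the-grid dynamic inverse problems, arXiv:2112.11378.

\bibitem{fgw} A.~Flinth, F.~de~Gournay and P.~Weiss, On the linear convergence rates of exchange and continuous methods for total variation minimization, \emph{Math. Program.} 190 (2021).

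\bibitem{hsw} Y.~Han, Y.~Shen and Y.~Wu, Self-regularization and structural adaptation of NPMLE for Gaussian mixture models in all dimensions, arXiv:2610.40566.

\bibitem{hsy} B.~R.~Hunt, T.~Sauer and J.~A.~Yorke, Prevalence: a translation-invariant ``almost every'' on infinite-dimensional spaces, \emph{Bull. Amer. Math. Soc.} 27 (1992).

\bibitem{mw} M.~Meyer and M.~Woodroofe, On the degrees of freedom in shape-restricted regression, \emph{Ann. Statist.} 28 (2000).

\bibitem{pw} K.~Pieper and D.~Walter, Linear convergence of accelerated conditional gradient algorithms in spaces of measures, \emph{ESAIM Control Optim. Calc. Var.} 27 (2021).

\bibitem{pp} C.~Poon and G.~Peyr\'e, Degrees of freedom for off-the-grid sparse estimation, arXiv:1911.03577.

\bibitem{uz} A.~S.~\"Ust\"unel and M.~Zakai, \emph{Transformation of Measure on Wiener Space}, Springer, 2000.

\end{thebibliography}

\end{document}
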